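\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\psib}{\bm{\psi}}
\newcommand{\phib}{\bm{\phi}}
\newcommand{\epsb}{\bm{\epsilon}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

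\begin{document}

\title{The Exact Speed Limit of Consensus Flows with Direct Scalarized Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalarization lets a network run a consensus flow on $d$-dimensional states while each node sends one real signal, the projection of its state on a moving vector. We determine how fast this flow can converge when the direction of the vector turns at angular speed at most $\omega$ and its length stays in a given interval. For direct compression in continuous time, on every connected undirected graph and for every $d\geq2$, we find the exact supremum of the exponential rate over all such vectors. For vectors of constant length, and with the best gain, it lies between $\omega/(d\sqrt\chi)$ and $2\omega/(d\sqrt\chi)$, where $\chi$ is the condition number of the graph. When only the mean-square speed is bounded and the Laplacian spectrum is only known to lie in an interval, we prove a second limit. Its constant is a complete elliptic integral and is sharp as the speed tends to zero. Finally, we show that the observer-based consensus flow has no speed limit on a known graph: with large gains and a resonant unit vector, it reaches any rate at any positive speed.
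\end{abstract}

\section{Introduction}

Networks of sensors, robots and processors compute by exchanging states with their neighbors, and consensus is the basic step of most of these computations. When the states have high dimension, the exchange is the main cost. This has led to many algorithms that converge linearly with compressed messages, e.g., \cite{choco,michelusi}.

Ren et al.\ \cite{ren} placed many compressors in one class, the spatio-temporal compressors, and studied two ways of using them in network flows. \emph{Direct} compression replaces each transmitted state by its compressed value and needs no extra memory. \emph{Observer-based} compression transmits the compressed error of an auxiliary estimate. Their results on direct compression require a condition that they verify for linear compressors. Their example is the scalarization compressor $\xb\mapsto\psib(t)\psib(t)^T\xb$ of \cite{wang}, for which consensus is exponential exactly when $\psib$ is persistently exciting.

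In continuous time, the number of transmitted signals is only part of the cost, because a single signal can vary arbitrarily fast. If $\psib$ may jump from one coordinate axis to the next, a large gain gives any desired rate. Rostami and Kia \cite{rostami} recently obtained a dimension-independent rate with scalar messages by redrawing a random direction at intervals of order $1/d$, and noted that redrawing is free in the continuous-time model. These works give sufficient conditions and guaranteed rates. They do not say which rates are possible when the direction can only turn at a finite speed.

For a single system $\dot\yb=-k\psib\psib^T\yb$, the subject goes back to adaptive filtering. Persistent excitation characterizes uniform exponential stability \cite{anderson,morgan}. Sondhi and Mitra \cite{sondhi} bounded the rate and showed that a large gain can slow convergence, and Brockett \cite{brockett} studied the rate of such degenerate gradient flows. Chitour, Mason and Prandi \cite{chitour} determined, up to constants, the \emph{worst} rate among signals with given excitation bounds. We ask for the \emph{best} rate among signals with a given speed. In a network, one signal has to serve all Laplacian eigenvalues at once. To our knowledge, this optimum was not known for $d\geq3$ even with a single eigenvalue.

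The contributions of this paper are as follows.
\begin{itemize}
\item For the directly compressed consensus flow, we find the exact supremum of the rate under bounds on the angular speed and the length of $\psib$ (Theorem~\ref{thm-peak}). The lower bound on the error holds at every time and has no prefactor. The matching construction uses the Laplacian spectrum.
\item Under a mean-square bound on the speed, we limit the rate that can be guaranteed for all graphs with nonzero spectrum in a given interval (Theorem~\ref{thm-rms}). The constant is sharp for small speeds.
\item On a known graph, the observer-based consensus flow reaches any rate at any positive speed with suitable gains (Theorem~\ref{thm-obs}). For vectors of constant length, the best rates of the two consensus flows of \cite{ren} therefore differ by an unbounded factor.
\end{itemize}

The proofs borrow several ideas. The construction for Theorem~\ref{thm-peak} uses controllability on Lie groups \cite{js,krener}, applied to several parameter values at once as in ensemble control \cite{li}. Theorem~\ref{thm-rms} is modeled on the trace formulas and reflectionless potentials of Zakharov and Shabat \cite{zs}, and its pulses are distributed like the shifts of the alternating direction implicit method \cite{adi}. The construction for Theorem~\ref{thm-obs} is a form of vibrational control \cite{meerkov}, whose averaged system resembles pulsed optomechanics \cite{vanner}.

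Section~\ref{sec-pro} formulates the problem. Section~\ref{sec-con} states the results on consensus flows, and Section~\ref{sec-pd} gives a consequence for the primal-dual flow. Section~\ref{sec-num} evaluates the optimal rate in an example, and Section~\ref{sec-end} concludes. The proofs are in the Appendices.

\emph{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\eb_l$ for the standard basis vectors, and $\otimes$ for the Kronecker product. The complete elliptic integral with modulus $\kappa\in(0,1)$ is
\[
K(\kappa)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\kappa^2t^2)}}.
\]
Differential equations and inequalities hold almost everywhere. Rates refer to the norm of the error, whereas those in \cite{ren} refer to its square.

\section{Problem Formulation}\label{sec-pro}

\subsection{Scalarized Consensus}

There are $n\geq2$ nodes with states $\xb_i\in\R^d$, $d\geq2$. They communicate over a weighted graph $\mG$ with Laplacian $\Lb$.

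\begin{assumption}\label{ass}
The edge weights are symmetric and positive, and $\mG$ is connected.
\end{assumption}

The eigenvalues of $\Lb$ are $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$, and $\chi:=\lambda_n/\lambda_2$. With the scalarization compressor, the directly compressed consensus flow of \cite{ren,wang} is
\begin{equation}\label{eq-dc}
\dot\xb_i=-\sum_{j=1}^n\Lb_{ij}\psib(t)\psib(t)^T\xb_j .
\end{equation}
A bounded $\psib$ is \emph{persistently exciting} if $\int_t^{t+T_1}\psib\psib^T\geq\alpha_1\Ib_d$ for some $T_1,\alpha_1>0$ and all $t\geq0$.

Flow \eqref{eq-dc} preserves the average $\xb^\ast$ of the states. In an orthonormal eigenbasis of $\Lb$ it splits into the modes
\begin{equation}\label{eq-mode}
\dot\yb=-\lambda\psib(t)\psib(t)^T\yb ,\qquad \lambda=\lambda_1,\dots,\lambda_n .
\end{equation}
Let $\Phi_\lambda(t)$ be the transition matrix of \eqref{eq-mode} from time $0$. The worst-case relative error and the rate are
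\[
\Delta(t):=\sup_{\xb(0)}\frac{\|\xb(t)-\mathbf 1_n\otimes\xb^\ast\|}{\|\xb(0)-\mathbf 1_n\otimes\xb^\ast\|}=\max_{i\geq2}\|\Phi_{\lambda_i}(t)\|,
\qquad
\gamma(\psib,\mG):=\liminf_{t\to\infty}\frac{-\ln\Delta(t)}{t},
\]
where the supremum is over initial states that are not in consensus.

\subsection{Speed-Limited Compression Vectors}

\begin{definition}
Let $\omega>0$, $g_+>0$ and $0\leq g_-\leq g_+$. The class $\Psi(\omega,g_-,g_+)$ consists of the vectors $\psib(t)=\sqrt{g(t)}\,\phib(t)$ such that
\begin{itemize}
\item[P1).] the \emph{direction} $\phib$ is Lipschitz, with $\|\phib(t)\|=1$ and $\|\dot\phib(t)\|\leq\omega$;
\item[P2).] the \emph{gain} $g$ is measurable, with $g_-\leq g(t)\leq g_+$.\hfill$\square$
\end{itemize}
\end{definition}

\begin{remark}
The speed measures how fast the message varies. Suppose that the gain is constant and a node holds a fixed, isotropically distributed state $\xb$. The ratio of the mean-square derivative of the message $\psib(t)^T\xb$ to its mean-square value is then $\|\dot\phib(t)\|^2$. Thus the root-mean-square speed of $\phib$ is the root-mean-square bandwidth of the message at consensus.\hfill$\square$
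\end{remark}

{\bf Problem of Interest.} We answer three questions.
\begin{itemize}
\item[Q1).] What is the best rate of Flow \eqref{eq-dc} over $\Psi(\omega,g_-,g_+)$?
\item[Q2).] Does a limit remain if the speed is bounded only in mean square?
\item[Q3).] Is observer-based compression subject to the same limit?
\end{itemize}

\section{Speed-Limited Consensus Flows}\label{sec-con}

\subsection{Direct Compression with Bounded Speed}

For $k\geq2\omega$, let
\[
s(k):=\tfrac12\big(k-\sqrt{k^2-4\omega^2}\big)
\]
be the smaller solution of $s+\omega^2/s=k$. This function is decreasing, and $\omega^2/k\leq s(k)\leq2\omega^2/k$. If $\lambda_ng_-<2\omega$, define $\Gamma:=\lambda_2g_+/d$. If $\lambda_ng_-\geq2\omega$, define
\begin{equation}\label{eq-Gamma}
\Gamma:=\max_{0\leq\theta\leq1}\ \min\left\{\frac{\lambda_2g_\theta}{d},\ \frac{s_\theta}{d-1}\right\},
\end{equation}
where
\[
g_\theta:=\theta g_++(1-\theta)g_-,\qquad s_\theta:=\theta s(\lambda_ng_+)+(1-\theta)s(\lambda_ng_-).
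\]

\begin{theorem}\label{thm-peak}
Under Assumption~\ref{ass}, Flow \eqref{eq-dc} has the following properties.
\begin{itemize}
\item[i).] For every $\psib\in\Psi(\omega,g_-,g_+)$ and every $t\geq0$, we have $\Delta(t)\geq e^{-\Gamma t}$.
\item[ii).] For every $\varepsilon>0$ there is a persistently exciting $\psib\in\Psi(\omega,g_-,g_+)$, depending on the spectrum of $\Lb$, with $\gamma(\psib,\mG)\geq\Gamma-\varepsilon$.
\end{itemize}
Hence $\Gamma$ is the supremum of $\gamma(\psib,\mG)$ over $\Psi(\omega,g_-,g_+)$.\hfill$\square$
\end{theorem}

The two terms in \eqref{eq-Gamma} come from opposite ends of the spectrum. The mode $\lambda_2$ loses volume at rate $\lambda_2g$, and this loss is shared among $d$ directions. The mode $\lambda_n$ is pressed onto the hyperplane orthogonal to $\phib$ and is then carried along with it almost rigidly. Raising the gain helps the first mode and hurts the second, so there is a best gain.

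\begin{corollary}\label{cor-gain}
Under Assumption~\ref{ass}, the supremum of $\gamma(\psib,\mG)$ over all constant gains $g>0$ and all $\psib\in\Psi(\omega,g,g)$ is
\[
\Gamma^\ast=\begin{cases}\dfrac{2\omega}{\chi d},&\chi\leq2-2/d,\\[3mm]
\dfrac{\omega}{\sqrt{(d-1)(\chi d-d+1)}},&\chi\geq2-2/d.\end{cases}
\]
In particular, $\omega/(d\sqrt\chi)\leq\Gamma^\ast\leq2\omega/(d\sqrt\chi)$.\hfill$\square$
\end{corollary}

\begin{remark}
The optimal rate can be discontinuous in the gain. Take $\chi=1$, a constant gain, and $k=\lambda_2g$. The optimal rate is $k/d$ for $k<2\omega$, so the speed bound costs nothing in this range. At $k=2\omega$ it changes from $2\omega/d$ to $\omega/(d-1)$, a drop when $d\geq3$. It then tends to zero as $k\to\infty$.\hfill$\square$
\end{remark}

\begin{remark}
The lower bound on the gain matters. If the gain may fall below $2\omega/\lambda_n$, the direction can be turned during the periods of low gain, and only the volume bound $\lambda_2g_+/d$ remains. A high rate then requires a large ratio $\varrho=g_+/g_-$. Indeed, $s(k)\leq2\omega^2/k$ and the definition of $\Gamma$ give $\Gamma\leq\frac{2\omega}{d}\max\{\varrho/\chi,\sqrt{\varrho/\chi}\}$ in both cases.\hfill$\square$
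\end{remark}

\subsection{Direct Compression with Bounded Mean-Square Speed}

We now allow short bursts of fast turning. Let $\psib=\sqrt g\,\phib$, where $\phib$ is a locally Lipschitz unit vector, $g$ is measurable, and $g$ and $1/g$ are locally bounded. Define
\[
\mathcal E(\psib):=\limsup_{t\to\infty}\frac1t\int_0^t\frac{\|\dot\phib\|^2}{g}.
\]
For $g\equiv1$, this is the mean-square speed. For $0<\lo<\hi$, let $\mathcal G$ be the set of graphs on $n$ nodes that satisfy Assumption~\ref{ass} and $\lo\leq\lambda_2\leq\lambda_n\leq\hi$. Write $K:=K(\lo/\hi)$.

\begin{theorem}\label{thm-rms}
Flow \eqref{eq-dc} has the following properties.
\begin{itemize}
\item[i).] For every $\psib$ as above there is $\mG\in\mathcal G$ with
\[
\gamma(\psib,\mG)\leq\frac{K\,\mathcal E(\psib)}{(d-1)\hi}.
\]
\item[ii).] For every $\varepsilon\in(0,1)$ and all sufficiently small $\omega>0$, there is a persistently exciting unit vector $\psib$ with $\mathcal E(\psib)=\omega^2$ and
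\[
\gamma(\psib,\mG)\geq(1-\varepsilon)\frac{K\,\omega^2}{(d-1)\hi}\qquad\text{for all }\mG\in\mathcal G .
\]
\item[iii).] For every single graph $\mG$ satisfying Assumption~\ref{ass} and every $\omega>0$, there is a persistently exciting unit vector $\psib$ with $\mathcal E(\psib)\leq\omega^2$ and $\gamma(\psib,\mG)=\lambda_2/d$.\hfill$\square$
\end{itemize}
\end{theorem}

Thus a mean-square bound costs nothing when the spectrum is known exactly, but it does limit the rate over any interval of spectra. For small $\omega$, well-shaped bursts improve on Theorem~\ref{thm-peak} by the factor $K>\pi/2$.

\begin{remark}
For a constant gain $g$ and root-mean-square speed $\omega$, we have $\mathcal E=\omega^2/g$. Combining part i) with the volume bound $\lo g/d$ gives, whatever the gain,
\[
\inf_{\mG\in\mathcal G}\gamma(\psib,\mG)\leq\omega\sqrt{\frac{K\,\lo}{d(d-1)\,\hi}} .
\]
Since $K\to\pi/2$ as $\hi/\lo\to\infty$, the order $\omega/(d\sqrt\chi)$ of Corollary~\ref{cor-gain} persists, with $\hi/\lo$ in place of $\chi$.\hfill$\square$
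\end{remark}

\subsection{Observer-based Compression}

With the scalarization compressor and consistently initialized observers, the observer-based consensus flow of \cite{ren} is
\begin{equation}\label{eq-oc}
\dot\xb_i=-\alpha\sum_{j=1}^n\Lb_{ij}\hat\xb_j,\qquad
\dot{\hat\xb}_i=\psib(t)\psib(t)^T(\xb_i-\hat\xb_i).
\end{equation}

\begin{theorem}\label{thm-obs}
Under Assumption~\ref{ass}, for all $\omega>0$ and $\gamma_0>0$ there are constants $\alpha,g>0$ and a persistently exciting $\psib\in\Psi(\omega,g,g)$, depending on the spectrum of $\Lb$, such that every solution of Flow \eqref{eq-oc} satisfies $\|\xb_i(t)-\xb^\ast\|=\mathcal O(e^{-\gamma_0t})$ for all $i$.\hfill$\square$
\end{theorem}

\begin{remark}
Remark~5 of \cite{ren} suggests, from bounds for the discrete-time primal-dual algorithms, that observer-based compression may be faster than direct compression. Corollary~\ref{cor-gain} and Theorem~\ref{thm-obs} prove such a separation for the continuous-time consensus flows. The construction takes $\alpha$ large, whereas Theorem~2 of \cite{ren} bounds it from above. Each mode then becomes a lightly damped oscillator, which amplifies small vibrations of $\phib$ at its resonant frequency. We do not bound the constant in $\mathcal O(\cdot)$ uniformly in $\gamma_0/\omega$.\hfill$\square$
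\end{remark}

\section{A Consequence for Primal-Dual Flows}\label{sec-pd}

To minimize $\sum_if_i$, Theorem~3 of \cite{ren} uses the directly compressed flow
\begin{equation}\label{eq-pd}
\dot\xb_i=-\sum_{j=1}^n\Lb_{ij}\psib\psib^T\xb_j-\beta\vb_i-\eta\nabla f_i(\xb_i),\qquad
\dot\vb_i=\beta\sum_{j=1}^n\Lb_{ij}\psib\psib^T\xb_j .
\end{equation}
It assumes that $\sum_if_i$ is $\mu$-strongly convex and each $\nabla f_i$ is $L_f$-Lipschitz.

\begin{corollary}\label{cor-pd}
Suppose that Assumption~\ref{ass} holds, $\psib\in\Psi(\omega,g_-,g_+)$, and $\mu/n\leq\beta^2/\eta\leq L_f$. Then there are quadratic functions $f_i$ in this class and an initial state with $\vb_i(0)=\mathbf 0$ for which the primal error of Flow \eqref{eq-pd} is not $\mathcal O(e^{-\gamma' t})$ for any $\gamma'>\Gamma$.\hfill$\square$
\end{corollary}

We make no claim for ratios $\beta^2/\eta$ outside this range.

\section{Numerical Example}\label{sec-num}

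The simulations in \cite{ren} use a cycle with $n=10$ nodes, unit weights and $d=5$. For this graph, $\lambda_2\approx0.382$ and $\lambda_n=4$. The table evaluates Theorem~\ref{thm-peak} for $\omega=1$ and constant gains. The last row is the rate obtained when $\phib$ may jump cyclically between the coordinate axes.

\begin{center}
\begin{tabular}{c||c|c|c|c|c|c}
Gain $g$&0.25&0.5&0.941&1&2&10\\\hline
Optimal rate $\Gamma$&0.019&0.038&0.072&0.067&0.032&0.006\\\hline
$\lambda_2g/d$&0.019&0.038&0.072&0.076&0.153&0.764
\end{tabular}
\end{center}

On this network, no constant gain and no direction of speed at most $\omega$ gives a rate above $0.072\,\omega$.

\section{Conclusion}\label{sec-end}

We have found the best rate of the directly compressed scalarized consensus flow under bounds on the speed and the gain. We have also found an asymptotically sharp limit under a mean-square speed bound when the spectrum is only known to lie in an interval. On a known graph, the observer-based flow escapes the speed limit by resonance. It remains open whether it can do so for a whole interval of spectra, and what the best worst-case rate of the primal-dual flow is over all gains.

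\appendix

\section{The Moving Frame}\label{app-frame}

Given $\phib$, let the orthogonal matrix $R(t)$ solve $\dot R=(\dot\phib\phib^T-\phib\dot\phib^T)R$ with $R(0)\eb_1=\phib(0)$. Since $\phib^T\dot\phib=0$, we have $R\eb_1=\phib$ and $R^T\dot\phib=(0,\ub)$, where $\ub\in\R^{d-1}$ and $\|\ub\|=\|\dot\phib\|$. In the coordinates $(a,\bb)=R^T\yb$, the mode \eqref{eq-mode} becomes
\begin{equation}\label{eq-frame}
\dot a=-\lambda g\,a+\ub^T\bb,\qquad\dot\bb=-\ub\,a .
\end{equation}
Conversely, every locally bounded measurable $\ub$ arises in this way: put $\tilde\ub=(0,\ub)$, solve $\dot R=R(\tilde\ub\eb_1^T-\eb_1\tilde\ub^T)$ with $R(0)=\Ib_d$, and take $\phib=R\eb_1$. We may therefore design $\ub$ instead of $\phib$.

The transition matrix $\Xi_\lambda(t)$ of \eqref{eq-frame} has the same norm as $\Phi_\lambda(t)$, and the norm of every solution is nonincreasing. Liouville's formula gives
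\begin{equation}\label{eq-vol}
\|\Phi_\lambda(t)\|^d\geq\det\Xi_\lambda(t)=\exp\Big(-\lambda\int_0^tg\Big).
\end{equation}

\begin{lemma}\label{lem-minor}
Let $D_\lambda(t)$ be the determinant of the lower right $(d-1)\times(d-1)$ block of $\Xi_\lambda(t)$. Then $|D_\lambda(t)|\leq\|\Phi_\lambda(t)\|^{d-1}$, and $D=D_\lambda$ is the first component of the solution of
\begin{equation}\label{eq-D}
\dot D=-\ub^T\vb,\qquad\dot\vb=-\lambda g\,\vb+\ub D,\qquad D(0)=1,\quad\vb(0)=\mathbf 0 .
\end{equation}
\end{lemma}

\emph{Proof.} The block has norm at most $\|\Xi_\lambda\|$, which gives the inequality. Let $A$ be the matrix of \eqref{eq-frame}. The first column $\wb=(\det\Xi_\lambda)\Xi_\lambda^{-T}\eb_1$ of the cofactor matrix has first entry $D_\lambda$ and satisfies $\dot\wb=(-\lambda g\Ib_d-A^T)\wb$, $\wb(0)=\eb_1$. Writing $\wb=(D,-\vb)$ gives \eqref{eq-D}.\hfill$\square$

The modes of Flow \eqref{eq-oc} are
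\begin{equation}\label{eq-ocmode}
\dot\yb=-\alpha\lambda\hat\yb,\qquad\dot{\hat\yb}=\psib\psib^T(\yb-\hat\yb).
\end{equation}
The following standard observation shows that the vectors we construct are persistently exciting.

\begin{lemma}\label{lem-pe}
If $\psib$ is bounded and \eqref{eq-mode} or \eqref{eq-ocmode} is uniformly exponentially stable for some $\lambda>0$, then $\psib$ is persistently exciting.
\end{lemma}

\emph{Proof.} Choose $T_1$ so that every transition matrix over a time $T_1$ has norm at most $1/2$. For a unit vector $\yb_0$, the constant function $\yb_0$, respectively $(\yb_0,\mathbf 0)$, solves the system up to a residual bounded by a constant times $|\psib^T\yb_0|$. Variation of constants gives $1/2\leq c\int_t^{t+T_1}|\psib^T\yb_0|$, with $c$ independent of $t$ and $\yb_0$. The Cauchy--Schwarz inequality finishes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm-peak}}\label{app-peak}

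\emph{Proof of i).} If $\lambda_ng_-<2\omega$, apply \eqref{eq-vol} with $\lambda=\lambda_2$. Now let $\lambda_ng_-\geq2\omega$. Put $k(t)=\lambda_ng(t)$ and $s_\pm=s(\lambda_ng_\pm)$, so that $0<s_+\leq s_-$. Consider the Riccati equation
\begin{equation}\label{eq-ric}
\dot\sigma=\sigma^2-k(t)\sigma+\omega^2,\qquad\sigma(0)=s_+ .
\end{equation}
At $\sigma=s_\pm$ its right side equals $\lambda_n(g_\pm-g(t))s_\pm$. Thus $s_+$ is a subsolution and $s_-$ is a supersolution, and $s_+\leq\sigma(t)\leq s_-$ for all $t\geq0$.

Take $\lambda=\lambda_n$ in \eqref{eq-D}. As long as $D>0$, the function $r=\omega\|\vb\|/D$ is locally Lipschitz. We have $-\dot D/D\leq r$ and $\frac{d}{dt}\|\vb\|\leq-k\|\vb\|+\omega D$, so
\[
\dot r\leq r^2-kr+\omega^2,\qquad r(0)=0 .
\]
By comparison, $r\leq\sigma$. Hence $D(t)\geq\exp(-\int_0^t\sigma)$, and in particular $D$ never vanishes.

Fix $t>0$. Write $\sigma=\vartheta s_++(1-\vartheta)s_-$ with a function $\vartheta$ taking values in $[0,1]$, and $\vartheta\equiv0$ if $s_+=s_-$. Let $\theta$ be the mean of $\vartheta$ on $[0,t]$. Then $\int_0^t\sigma=s_\theta t$, and Lemma~\ref{lem-minor} gives
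\begin{equation}\label{eq-b1}
\|\Phi_{\lambda_n}(t)\|\geq e^{-s_\theta t/(d-1)} .
\end{equation}
Next, divide \eqref{eq-ric} by $\sigma$ and integrate. The function $\sigma+\omega^2/\sigma$ is convex and equals $\lambda_ng_\pm$ at $s_\pm$. Since $\sigma(t)\geq s_+$, we obtain
\[
\lambda_n\int_0^tg=\int_0^t\Big(\sigma+\frac{\omega^2}{\sigma}\Big)-\ln\frac{\sigma(t)}{s_+}\leq\lambda_ng_\theta t .
\]
By \eqref{eq-vol}, $\|\Phi_{\lambda_2}(t)\|\geq e^{-\lambda_2g_\theta t/d}$. Together with \eqref{eq-b1}, this proves $\Delta(t)\geq e^{-\Gamma t}$.

\medskip
For part ii) we use inputs $\ub=u\eb_l$ with a scalar $u$. They act only on $(a,b_l)$, through the matrix
\begin{equation}\label{eq-planar}
\begin{pmatrix}-k&u\\-u&0\end{pmatrix}=-\frac k2\Ib_2+kH+uJ,\qquad
H=\frac12\begin{pmatrix}-1&0\\0&1\end{pmatrix},\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\end{equation}
where $k=\lambda g$.

\begin{lemma}\label{lem-steer}
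Let $k_1,\dots,k_m\in(0,2\omega)$ be distinct. There is $T_0$ with the following property. For any $Q_1,\dots,Q_m\in SO(2)$, there is a piecewise constant input with $|u|\leq\omega$ and duration at most $T_0$ such that, for every $j$, the transition matrix of \eqref{eq-planar} with $k=k_j$ is a positive multiple of $Q_j$.
\end{lemma}

\emph{Proof.} After removing the scalar factors $e^{-k_jt/2}$, we have the system $\dot M=(X+uY)M$ on the connected group $\mathsf G=SL(2,\R)^m$, where $X=(k_jH)_j$ and $Y=(J)_j$. Since $[H,[H,J]]=J$, we have $\mathrm{ad}_X^{2l}Y=(k_j^{2l}J)_j$. By the Vandermonde determinant, the Lie algebra generated by $X$ and $Y$ contains $J$ in each single factor. It then contains $[H,J]$ and $[J,[H,J]]$ in that factor, and these three matrices span $\mathfrak{sl}(2,\R)$. So $X$ and $Y$ generate the Lie algebra of $\mathsf G$.

Choose $\omega'\in(\max_jk_j/2,\omega)$, and let $\mathsf S$ be the semigroup reachable from the identity with $u\in\{\omega,\omega'\}$. For these two inputs, $k_jH+uJ$ has the distinct imaginary eigenvalues $\pm i\sqrt{u^2-k_j^2/4}$. Each group $\{e^{t(X+uY)}\}_{t\in\R}$ therefore has compact closure, and its elements with $t<0$ are limits of elements with $t>0$. Hence the closure of $\mathsf S$ contains the group generated by these two one-parameter groups. By the Lie algebra computation, this group is $\mathsf G$.

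Krener's theorem \cite{krener} states that, under the Lie algebra rank condition, the set reachable within any positive time has nonempty interior. Let $U\subset\mathsf S$ be a nonempty open set reachable within time $1$. For any $M\in\mathsf G$, the open set $MU^{-1}$ meets the dense set $\mathsf S$, so $M\in\mathsf SU\subset\mathsf S$. Thus $\mathsf S=\mathsf G$. Each translate $MU$ is open and reachable within a bounded time, and finitely many translates cover the compact set $SO(2)^m$.\hfill$\square$

\medskip
\emph{Proof of ii).} If $g_-=0$, replace it by a positive number below $\min\{g_+,2\omega/\lambda_n\}$, which does not change $\Gamma$. Let $\theta$ attain the maximum in \eqref{eq-Gamma}, or let $\theta=1$ if $\lambda_ng_-<2\omega$. Call a nonzero eigenvalue $\lambda$ \emph{low} if $\lambda g_-<2\omega$, and \emph{high} otherwise.

For a large $T$, define the \emph{cruise} to be the input $u=\omega$, with $g=g_+$ for a time $\theta T$ and then $g=g_-$ for a time $(1-\theta)T$. Let $B_\lambda$ be its $2\times2$ transition matrix. Since $\det B_\lambda>0$, we can write $B_\lambda=U_\lambda\Sigma_\lambda V_\lambda^T$ with $U_\lambda,V_\lambda\in SO(2)$ and $\Sigma_\lambda$ diagonal.

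Apply Lemma~\ref{lem-steer} with $g=g_-$ to the distinct low eigenvalues, if there are any. Precede the cruise by an input realizing the rotations $V_\lambda$, and follow it by one realizing $JU_\lambda^T$. Call the result a \emph{block}. Its duration is $\tau\in[T,T+2T_0]$, where $T_0$ does not depend on $T$. Its transition matrix $M=M_\lambda$ has the following properties.
\begin{itemize}
\item For low $\lambda$, it is a multiple of $J\Sigma_\lambda$. Hence $M_{11}=M_{22}=0$. Also $0<\det M\leq e^{-\lambda_2g_\theta T}$ by Liouville's formula.
\item For high $\lambda$, the matrix \eqref{eq-planar} with $u=\omega$ and $k=\lambda g_\pm$ has real eigenvalues, the larger being $-s(k)\leq-s(\lambda_ng_\pm)$. The two steering inputs do not increase norms. Hence $\|M\|\leq\|B_\lambda\|\leq c(1+T)^2e^{-s_\theta T}$, with $c$ independent of $T$.
\end{itemize}

Apply the block along $\eb_1,\dots,\eb_{d-1}$ in turn, and repeat periodically. The transition matrix of \eqref{eq-frame} over one period $(d-1)\tau$ is $N^{d-1}$, where
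\[
N(a,b_1,\dots,b_{d-1})=(M_{11}a+M_{12}b_1,\ b_2,\dots,b_{d-1},\ M_{21}a+M_{22}b_1)
\]
is one block followed by a cyclic relabeling of $\bb$.

For low $\lambda$, the map $N$ is a weighted cyclic permutation of all $d$ coordinates, so
\begin{equation}\label{eq-cycle}
N^d=M_{12}M_{21}\Ib_d=-(\det M)\Ib_d .
\end{equation}
This mode decays at a rate of at least $\lambda_2g_\theta T/(d\tau)$.

For high $\lambda$, every coordinate at the end of a period is an output of $M$, applied to a vector no longer than the state at the start of the period. Hence $\|N^{d-1}\|\leq\sqrt d\,\|M\|$. This mode decays at a rate of at least $(s_\theta T-\mathcal O(\ln T))/((d-1)\tau)$.

Since $\tau/T\to1$, all these rates are positive and at least $\Gamma-\varepsilon$ for large $T$. System \eqref{eq-frame} is periodic, so the stability is uniform, and Lemma~\ref{lem-pe} applies.\hfill$\square$

\section{Proof of Corollary \ref{cor-gain}}

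Put $k=\lambda_ng$. Then $\Gamma=k/(\chi d)$ for $k<2\omega$, and $\Gamma=\min\{k/(\chi d),s(k)/(d-1)\}$ for $k\geq2\omega$. Note that $s(2\omega)=\omega$.

If $\chi d\leq2(d-1)$, then $\Gamma\leq\omega/(d-1)\leq2\omega/(\chi d)$ for all $k\geq2\omega$, and the supremum is approached as $k\uparrow2\omega$. Otherwise the maximum occurs where the two terms are equal. There $k=\chi d\,\Gamma$ and $s=(d-1)\Gamma$, and the identity $s(k-s)=\omega^2$ gives the formula.

The two-sided estimate follows from $1\leq\chi\leq2$ in the first case. In the second case it follows from $d/2\leq d-1\leq d$ and $\chi d/2\leq\chi d-d+1\leq\chi d$.\hfill$\square$

\section{Proof of Theorem \ref{thm-rms}}

Let $I=[\lo,\hi]$ and $\mathcal D=\{z\in\mathbb C:\re z>0\}\setminus I$. Let $\nu_z$ be the harmonic measure of $\mathcal D$ at $z$, restricted to $I$, and put $h(z)=\nu_z(I)$. We use two standard facts \cite{ransford}.
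\begin{itemize}
\item[F1).] If $F$ is entire and $|F|\leq1$ on the right half-plane, then $\ln|F(z)|\leq\int_I\ln|F|\,d\nu_z$ for $z\in\mathcal D$.
\item[F2).] A nonnegative superharmonic function on the right half-plane that is harmonic off $I$, and tends to zero on the imaginary axis and at infinity, equals $\int_I\ln\big|\frac{z+\zeta}{z-\zeta}\big|\,dm(\zeta)$ for a finite positive measure $m$. This is the Riesz decomposition.
\end{itemize}

We first compute $h$. The Schwarz--Christoffel integral
\[
W(z)=\int_z^\infty\frac{d\zeta}{\sqrt{(\zeta^2-\lo^2)(\zeta^2-\hi^2)}},
\]
with the root positive for $\zeta>\hi$, maps the first quadrant onto a rectangle. Its real part is $0$ on the imaginary axis and $W(\hi)$ on $I$. Its imaginary part is constant on $(0,\lo)$ and on $(\hi,\infty)$. By reflection, $h=\re W/W(\hi)$ in the quadrant. The substitution $\zeta=\hi/t$ gives $W(\hi)=K/\hi$. Since $xW(x)\to1$ for real $x\to\infty$,
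\begin{equation}\label{eq-mass}
\lim_{x\to\infty}x\,h(x)=\hi/K .
\end{equation}

\emph{Proof of i).} Fix $t>0$ and put $E=\int_0^t\|\ub\|^2/g$. By \eqref{eq-D}, $D_\lambda(t)$ is an entire function of $\lambda$, and
\[
\frac{d}{dt}\big(|D|^2+\|\vb\|^2\big)=-2(\re\lambda)\,g\|\vb\|^2 .
\]
Hence $|D_\lambda|\leq1$ at all times when $\re\lambda\geq0$.

Now take a real $\lambda=x>0$, and put $V=\int_0^tg\|\vb\|^2$. Multiplying the equation for $\vb$ by $\vb^T$ and integrating gives
\[
xV\leq\int_0^t\|\ub\|\|\vb\|\leq\sqrt{EV}.
\]
Thus $\int_0^t\|\ub\|\|\vb\|\leq E/x$, and so $D_x(t)\geq1-E/x$. By F1) and Lemma~\ref{lem-minor}, for $x>\max\{E,\hi\}$,
\[
(d-1)\int_I-\ln\|\Phi_\lambda(t)\|\;x\,d\nu_x(\lambda)\leq-x\ln(1-E/x).
\]
By \eqref{eq-mass}, the measures $x\nu_x$ converge weakly, along some sequence $x\to\infty$, to a measure $\nu$ on $I$ of mass $\hi/K$. This measure does not depend on $t$. The integrand is continuous in $\lambda$, so
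\[
\int_I-\ln\|\Phi_\lambda(t)\|\,d\nu(\lambda)\leq\frac1{d-1}\int_0^t\frac{\|\dot\phib\|^2}{g}\qquad\text{for all }t>0 .
\]
The integrand is also nonnegative. Divide by $t$ and apply Fatou's lemma along integer times. It follows that some $\lambda\in I$ satisfies
\[
\liminf_{t\to\infty}\frac{-\ln\|\Phi_\lambda(t)\|}{t}\leq\frac{K\,\mathcal E(\psib)}{(d-1)\hi}.
\]
The complete graph with edge weights $\lambda/n$ has $\lambda$ as its only nonzero eigenvalue, which proves i).

\medskip
\emph{Proof of ii).} Take $g\equiv1$. For $z>0$ and $\ub=z\sech(zt)\eb_l$, direct substitution shows that
\[
a=z\sech(zt),\qquad b_l=\lambda-z\tanh(zt)
\]
solves \eqref{eq-frame}, with the other coordinates constant. This solution runs from $(0,\lambda+z)$ to $(0,\lambda-z)$, and $\int_\R\|\ub\|^2=2z$.

Define a \emph{pulse} to be a rest ($\ub=\mathbf 0$) of length $S$, followed by this input restricted to $[-S,S]$. The rest multiplies $a$ by $e^{-\lambda S}$, and all transition matrices have norm at most one. Therefore, as $S\to\infty$, the transition matrix of the pulse converges uniformly in $\lambda\in I$. The limit sets $a$ to zero, multiplies $b_l$ by $(\lambda-z)/(\lambda+z)$, and fixes the other coordinates.

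We next choose the values of $z$. Extended by $1$ on $I$, the function $h$ is continuous and superharmonic, so F2) represents it by a measure $m$. By \eqref{eq-mass}, $2\int\zeta\,dm(\zeta)=\hi/K$. For each $N$ choose points $z_1,\dots,z_N\in I$ so that $m_N=\frac{m(I)}N\sum_j\delta_{z_j}$ converges weakly to $m$. The kernel in F2) is nonnegative and lower semicontinuous on the compact set $I\times I$. Consequently,
\[
\liminf_{N\to\infty}\ \min_{\lambda\in I}\int\ln\Big|\frac{\lambda+\zeta}{\lambda-\zeta}\Big|\,dm_N(\zeta)\geq\min_Ih=1,
\qquad 2\int\zeta\,dm_N\to\frac{\hi}{K}.
\]
We can thus fix $N$ with
\[
\max_{\lambda\in I}\prod_{j=1}^N\Big|\frac{\lambda-z_j}{\lambda+z_j}\Big|<\exp\Big(-(1-\varepsilon)\frac K{\hi}\sum_{j=1}^N2z_j\Big).
\]

Apply these $N$ pulses along each of $\eb_1,\dots,\eb_{d-1}$. The energy $E_S=\int\|\ub\|^2$ of this sequence is positive and at most $(d-1)\sum_j2z_j$. For a fixed large $S$, its transition matrix therefore has norm at most
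\[
\exp\Big(-(1-\varepsilon)\frac{KE_S}{(d-1)\hi}\Big)\qquad\text{for all }\lambda\in I .
\]
For small $\omega$, the number $E_S/\omega^2$ exceeds the duration of the sequence. Append a rest to make the duration $E_S/\omega^2$, and repeat periodically. Then $\mathcal E=\omega^2$, the rate is as claimed, and Lemma~\ref{lem-pe} applies.

\medskip
\emph{Proof of iii).} Use the construction of Appendix~\ref{app-peak} with $g\equiv1$ and a speed bound $\omega_1>\lambda_n/2$, so that all nonzero eigenvalues are low. Replace the cruise by a rest of length $T$. The argument leading to \eqref{eq-cycle} is unchanged and gives $N^d=-e^{-\lambda\tau}\Ib_d$. So the rate is $\lambda_2/d$, and Lemma~\ref{lem-pe} applies. Finally, $\mathcal E\leq2T_0\omega_1^2/T\leq\omega^2$ for large $T$.\hfill$\square$

\section{Proof of Theorem \ref{thm-obs}}

We show that for $g=1$ there is $c_0>0$ such that, for all large $\alpha$, some unit vector $\phib$ of speed $\mathcal O(\alpha^{-1/4})$ makes every mode \eqref{eq-ocmode} with $\lambda\in\{\lambda_2,\dots,\lambda_n\}$ uniformly exponentially stable at rate $c_0$. This suffices. Speeding up time by the factor $g=\gamma_0/c_0$ gives Flow \eqref{eq-oc} with gain $g\alpha$ and vector $\sqrt g\,\phib(gt)$. Its rate is at least $\gamma_0$, and its speed is at most $\omega$ for large $\alpha$. The average of the $\xb_i$ is preserved, and Lemma~\ref{lem-pe} gives persistent excitation.

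\medskip
\emph{Step 1: an auxiliary system.} For $\qb,\pb\in\R^{d-1}$, $Z\in\mathbb C$ and an input $\wb(t)\in\mathbb C^{d-1}$, consider
\begin{equation}\label{eq-avg}
\dot\qb=\pb,\qquad\dot\pb=-\re(\overline{\wb}Z),\qquad\dot Z=-\tfrac12Z+i\,\wb^T\qb .
\end{equation}
We construct a smooth periodic $\wb$ whose transition matrix over one period has norm at most $1/4$.

Take $\wb=c\,\eb_l$ times a smooth nonnegative bump of integral one, with $c\in\mathbb C$. As the width of the bump tends to zero, the transition matrix converges to the \emph{impulse}
\[
p_l\mapsto p_l-\re(\bar cZ),\qquad Z\mapsto Z+i\,c\,q_l ,
\]
which fixes the other coordinates. Here we used that $\re(\bar cZ)$ is unchanged when $Z$ moves in the direction $ic$.

For real $\kappa$, apply the impulse $c=-e^{1/2}$ at time $0$, wait until time $1$, and apply the impulses $c=1+\kappa$ and then $c=i$. Suppose that $Z=0$ initially. The first two impulses leave $p_l$ unchanged and produce
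\[
Z=i\big((1+\kappa)q_l(1)-q_l(0)\big)=i\big(p_l+\kappa q_l(1)\big).
\]
The third impulse then replaces $p_l$ by $-\kappa q_l(1)$. Let $\mathcal P_{l,\kappa}$ be a wait of length $S-1$ followed by this operation.

Apply $\mathcal P_{l,1/S}$ and then $\mathcal P_{l,0}$ for $l=1,\dots,d-1$, and finish with a wait of length $S-1$. Suppose first that each wait of length $S-1$ set $Z$ exactly to zero. After $\mathcal P_{l,1/S}$ we would have $p_l=-q_l/S$. A time $S$ later $q_l$ would vanish, and $\mathcal P_{l,0}$ would set $p_l=0$. Later operations do not affect $(q_l,p_l)$, so the whole product would be zero.

In fact each such wait multiplies $Z$ by $e^{-(S-1)/2}$. Every factor in the product has norm $\mathcal O(S)$, and the number of factors depends only on $d$. So the true product has norm at most a polynomial in $S$ times $e^{-S/2}$. Fix $S$ so that this is at most $1/8$. Replace the impulses by sufficiently narrow bumps on disjoint intervals, and repeat periodically. This gives the required $\wb$. Its period $T_2$ depends only on $d$.

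\medskip
\emph{Step 2: realization by resonance.} Let $\Omega_1,\dots,\Omega_m$ be the distinct values of $\sqrt{\alpha\lambda_i}$, $i\geq2$. Their ratios do not depend on $\alpha$. Put
\[
\epsb(t)=2\sum_{j=1}^m\Omega_j^{-3/2}\re\big(\wb(t)e^{i\Omega_jt}\big),\qquad
\phib=\frac{(1,\epsb)}{\sqrt{1+\|\epsb\|^2}} .
\]
Then $\|\dot\phib\|\leq\|\dot\epsb\|=\mathcal O(\alpha^{-1/4})$.

Fix a mode and let $\Omega=\sqrt{\alpha\lambda}$. Eliminating $\hat\yb$ from \eqref{eq-ocmode} gives $\ddot\yb=-\phib\phib^T(\dot\yb+\Omega^2\yb)$. With $\yb=(y_0,\qb)$ and $\pb=\dot\qb$, this reads
\[
\ddot y_0=-\xi,\qquad\dot\pb=-\epsb\,\xi,\qquad
\xi=\frac{\Omega^2y_0+\dot y_0+\epsb^T(\Omega^2\qb+\pb)}{1+\|\epsb\|^2}.
\]
Define $Z$ by $Ze^{i\Omega t}=\Omega^{1/2}y_0-i\,\Omega^{-1/2}\dot y_0$. Differentiation gives
\[
\dot Z=i\,\Omega^{-1/2}(\xi-\Omega^2y_0)e^{-i\Omega t}.
\]
Below, $\mathcal O(\Omega^{-r})$ denotes a real-linear function of $(\qb,\pb,Z)$ whose coefficients have that order uniformly in $t$. Since $\|\epsb\|$ is at most a constant times $\Omega^{-3/2}$, we have $\xi=\Omega^2y_0+\dot y_0+\Omega^2\epsb^T\qb+\mathcal O(\Omega^{-3/2})$. Therefore
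\begin{equation}\label{eq-exact}
\begin{aligned}
\dot\qb&=\pb,\\
\dot\pb&=-\Omega^{3/2}\epsb\,\re(Ze^{i\Omega t})+\mathcal O(\Omega^{-1}),\\
\dot Z&=i\big(-\im(Ze^{i\Omega t})+\Omega^{3/2}\epsb^T\qb\big)e^{-i\Omega t}+\mathcal O(\Omega^{-2}).
\end{aligned}
\end{equation}

The coefficients of \eqref{eq-exact} are bounded uniformly in $t$ and in large $\alpha$. Expand them in exponentials. Up to the error terms, they equal the coefficients of \eqref{eq-avg} plus finitely many oscillating terms. Each of these is a fixed smooth periodic function times an exponential of frequency $\pm(\Omega_j+\Omega)$, or $\pm(\Omega_j-\Omega)$ with $\Omega_j\neq\Omega$. All these frequencies are of order $\sqrt\alpha$. Hence the integral of the difference of the two coefficient matrices, over any interval of length at most $T_2$, is $\mathcal O(\alpha^{-1/2})$ uniformly in the interval.

Integration by parts in the variation of constants formula now shows that the transition matrices of \eqref{eq-avg} and \eqref{eq-exact} over $[\ell T_2,(\ell+1)T_2]$ differ by $\mathcal O(\alpha^{-1/2})$, uniformly in the integer $\ell\geq0$. For large $\alpha$, those of \eqref{eq-exact} thus have norm at most $1/2$ in every mode. For fixed $\alpha$, the change of variables between $(\yb,\hat\yb)$ and $(\qb,\pb,Z)$ and its inverse are bounded uniformly in $t$. The claim follows with $c_0=(\ln2)/T_2$.\hfill$\square$

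\section{Proof of Corollary \ref{cor-pd}}

Take $f_i(\xb)=\frac{\beta^2}{2\eta}\|\xb-\cb_i\|^2$. These functions belong to the class, and the minimizer of their sum is the average of the $\cb_i$. Along Flow \eqref{eq-pd}, the vectors $\wb_i=\beta\vb_i+\beta^2(\xb_i-\cb_i)$ satisfy $\dot\wb_i=-\beta^2\wb_i$. If $\xb_i(0)=\cb_i$ and $\vb_i(0)=\mathbf 0$, then $\wb_i\equiv\mathbf 0$, so $\xb$ solves Flow \eqref{eq-dc}.

Let $(\cb_1,\dots,\cb_n)$ range over a basis of $\R^{nd}$. If each of the resulting errors were $\mathcal O(e^{-\gamma't})$ for some $\gamma'>\Gamma$, then by linearity $\Delta(t)=o(e^{-\Gamma t})$. This contradicts Theorem~\ref{thm-peak} i).\hfill$\square$

\end{document}
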